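# Block Stability and Second-Order Generalization of the Decentralized Stochastic Gradient Descent Ascent Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Shen, Du and Tao call a decentralized algorithm stable if its output moves by at most $\epsilon$ when one sample is replaced on each of the $m$ nodes. They bound its weak primal-dual generalization gap by $O(G\epsilon)$, which already follows from replacing a single sample. We ask what the stronger hypothesis is worth. For $G$-Lipschitz convex-concave losses and mean-square stability, we show that the worst-case gap is $\Theta(G\epsilon/\sqrt m+\omega(\epsilon))$. Here $\omega$ is the modulus of smoothness of the *population* risk, and the individual losses may be nonsmooth. It follows that an arbitrary data-dependent perturbation of a stable algorithm costs only second order when the population risk is smooth.

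We apply this to decentralized stochastic gradient descent ascent (D-SGDA). With $N$ samples in total and sufficiently many passes, its worst-case gap is
$$\Theta\Big(G^2\eta T/N+\omega\big(G\eta\sqrt{T/(1+\lambda_m)}\big)\Big),$$
where $\lambda_m$ is the smallest eigenvalue of the mixing matrix. The upper bound holds on every network. The lower bound holds on every walk-regular network, including rings, tori and hypercubes. The spectral gap, which appears in earlier bounds, plays no role in this rate.

## 1 Introduction

Robust training, AUC maximization and policy evaluation are all posed as minimax problems, and their data often sit on machines that communicate only with their neighbors. With $m$ nodes, the goal is to solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\qquad F(x,y)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).\tag{1}$$
Node $i$ holds $n$ samples $\xi_{i,1},\dots,\xi_{i,n}$ from $\mathcal D_i$. An algorithm therefore sees only
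$$F_S(x,y)=\frac1N\sum_{i=1}^m\sum_{l=1}^nf_i(x,y;\xi_{i,l}),\qquad N=mn.\tag{2}$$

**Table 1.** Weak primal-dual generalization gap, up to absolute constants. The bounds of [21] require every loss to be $L$-smooth. Ours use only the population modulus $\omega$, which is then at most $Lu^2/2$. Here $\chi=2/(1+\lambda_m)\le 2/(1-\lambda)$ and $\omega_\rho(u)=\omega(u)+\rho u^2/2$.

| Case | Zhu et al. [21] | This paper |
|---|---|---|
| Any $\epsilon$-stable algorithm, C-C | $G\epsilon$ (no smoothness needed) | $\Theta\big(\frac{G\epsilon}{\sqrt m}+\omega(\epsilon)\big)$ [Thm. 1, 2] |
| D-SGDA, SC-SC | $\frac{G^2}{\mu n}+\frac{LG^2\eta}{\mu(1-\lambda)}$ | $\frac{G^2}{\mu N}+\chi G^2\eta+\omega\big(G\sqrt{\chi\eta/\mu}\big)$ [Cor. 1] |
| D-SGDA, C-C, many passes | $\frac{G^2\eta T}{n}+\frac{LG^2\eta^2T}{1-\lambda}$ | $\frac{G^2\eta T}{N}+\omega\big(G\eta\sqrt{\chi T}\big)$ [Thm. 4; tight by Cor. 3] |
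| D-SGDA, NC-NC, $\rho\eta T\le1$ | $\frac{G^2\eta T}{n}+\frac{LG^2\eta^2T}{1-\lambda}$ | $\frac{G^2\eta T}{N}+\chi G^2\eta+\omega_\rho\big(G\eta\sqrt{\chi T}\big)$ [Cor. 2] |

To compare (1) with (2), Zhu et al. [21] introduced *decentralized neighboring datasets*, which may differ in one sample on every node. They showed that $\epsilon$-argument stability for this relation bounds the weak primal-dual gap by $\sqrt2G\epsilon$. The same bound follows from stability under one replacement in the whole network [9]. Their hypothesis is stronger than the usual one, but the conclusion is the same. This suggests a question:

> *How much generalization does stability under $m$ simultaneous replacements guarantee?*

The answer rests on two observations. First, the $m$ removed samples are fresh for the retrained model, so their gradients average to the population gradient with error $G/\sqrt m$. Second, the original and retrained models have the same law, so the population gradient contributes nothing at first order. Only the curvature of $F$ remains. Our contributions are as follows.

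- *An exact connection.* We determine the worst-case gap of an $\epsilon$-stable decentralized algorithm for every modulus of smoothness of $F$.
- *A perturbation theorem.* An algorithm within distance $r$ of a $\gamma$-stable one has gap $O(G\gamma+Gr/\sqrt N+\omega(r))$. The usual argument gives $O(G\gamma+Gr)$.
- *New bounds for D-SGDA.* We treat the strongly-convex-strongly-concave (SC-SC), convex-concave (C-C) and nonconvex-nonconcave (NC-NC) cases without smoothness of the individual losses. Removing that assumption was left open in [21].
- *Matching lower bounds.* In the C-C case, the dependence on $\omega$ and on $\lambda_m$ is attained. In the worst case, a dense bipartite network generalizes polynomially worse than a ring.

## 2 Related Work

**Decentralized learning.** For smooth convex minimization with small steps, Richards and Rebeschini [12] and Le Bars et al. [8] obtain gap bounds of order $G^2\eta T/N$ that do not depend on the graph. We borrow their device of summing distances over the nodes. Zeng and Lei [19] treat nonsmooth losses, with bounds that depend on the spectral gap $1-\lambda$.

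The most recent bounds we know are those of Wang et al. [17], who study decentralized SGD and extend the analysis to D-SGDA. Their gap bound for decentralized SGD is $G^2\eta T/N+LG^2\eta^2T/(1-\lambda)$ for smooth losses and $G^2\eta T/N+G^2\eta\sqrt{T/(1-\lambda)}$ for nonsmooth ones. The quantity $1+\lambda_m$ is familiar from the step-size condition for decentralized gradient descent [18].

**Stability and generalization.** The framework comes from Bousquet and Elisseeff [4] and Hardt et al. [7]. It was carried to minimax problems in [5, 9], and Farnia and Ozdaglar [5] proved that the proximal point method is stable. Bassily et al. [2] identified the term $\eta\sqrt T$ for nonsmooth losses.

The closest connection theorem is due to Zeng, Lei and Ying [20], following [10]. It bounds the gap by $O(G\epsilon+L\epsilon^2)$ under one replacement and smoothness of every loss. Our bound has this shape for blocks of size one. The gain from larger blocks, and the use of population smoothness alone, are new to our knowledge. That argument stability controls the fluctuations of the output was used in [3, 11].

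**Lower bounds.** Hiding a bad direction from the whole sample is an idea of Shalev-Shwartz et al. [14] and Feldman [6]. Steering a gradient method toward such a direction, and encoding the sample in the iterate to do so, was developed in [1, 13, 16]. Our construction builds on these ideas. In addition, it keeps the population risk smooth and drives the iterates with an oscillation of the network.

## 3 Problem Formulation

### 3.1 Basic Assumptions

**Notations.** We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. This set is closed and convex and contains $0$, and $P$ is the Euclidean projection onto it. All samples are independent. We assume throughout that the maps we use are measurable, that outputs are square integrable, and that the risks are finite.

**Assumption 1 (Convexity-concavity).** For some $\mu\in\mathbb R$, every function $f_i(x,y;\xi)-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is finite and convex-concave on a product of open convex sets containing $\mathcal Z$.

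The cases $\mu>0$, $\mu=0$ and $\mu<0$ are SC-SC, C-C and NC-NC. Every $L$-smooth loss qualifies with $\mu=-L$. Put $\rho=\max\{-\mu,0\}$ and $\partial f=\partial_xf\times\partial_y(-f)$. Adding four subgradient inequalities gives
$$\langle g-g',z-z'\rangle\ge\mu\|z-z'\|^2\qquad\text{for } g\in\partial f_i(z;\xi),\ g'\in\partial f_i(z';\xi).\tag{3}$$

**Assumption 2 (Lipschitz continuity).** For $z\in\mathcal Z$, every element of $\partial f_i(z;\xi)$ has norm at most $G$.

Fix a selection $g_i(z;\xi)\in\partial f_i(z;\xi)$, and let $(\bar g_x,\bar g_y)(z)=\frac1m\sum_i\mathbb E\,g_i(z;\xi_{i,1})$. A *modulus* is a nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(u)/u^2$ is nonincreasing.

**Assumption 3 (Population smoothness).** For a modulus $\omega$ and all $z=(x,y)$ and $(x',y')$ in $\mathcal Z$,
$$F(x',y)\le F(z)+\langle\bar g_x(z),x'-x\rangle+\omega(\|x'-x\|),$$
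$$-F(x,y')\le -F(z)+\langle\bar g_y(z),y'-y\rangle+\omega(\|y'-y\|).$$

We write $\omega_\rho(u)=\omega(u)+\rho u^2/2$, which is again a modulus.

**Remark 1.** Assumption 3 always holds with $\omega(u)=2Gu$, so it is a parametrization and not a restriction. It holds with $\omega(u)=\beta u^2/2$ if $F$ is $\beta$-smooth in each variable separately. It places no condition on the coupling between $x$ and $y$.

For example, the loss $|\langle a,x\rangle-b|$ is nonsmooth. If $\|a\|\le1$ and $b$ has a conditional density bounded by $p$, its population risk has modulus $pu^2$. Adding a bilinear coupling does not change this modulus.

### 3.2 Decentralized Stochastic Gradient Descent Ascent (D-SGDA)

**Assumption 4 (Mixing matrix).** The matrix $W=[w_{ii'}]$ is symmetric and doubly stochastic. Its eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$ satisfy $\lambda:=\max_{i\ge2}|\lambda_i|<1$.

Define
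$$\chi=\frac2{1+\lambda_m},\qquad\text{so that}\qquad 1\le\chi\le\frac2{1-\lambda}.$$
If every self-weight $w_{ii}$ is at least $w$, then $\chi\le1/w$, however sparse the graph is.

D-SGDA starts from $z_i^0=0$ and iterates
$$z_i^{t+1}=P\Big(\sum_{i'}w_{ii'}z_{i'}^t-\eta\,g_i(z_i^t;\xi_{i,j_t(i)})\Big),$$
where the indices $j_t(i)$ are independent and uniform on $[n]$. We write $\bar z^t=\frac1m\sum_iz_i^t$ and $z_{ave}=\frac1T\sum_{t=0}^{T-1}\bar z^t$.

### 3.3 Generalization Gap

**Definition 1 ([9, 21]).** The weak primal-dual population risk of an algorithm $\mathcal A=(\mathcal A_x,\mathcal A_y)$ is
$$\Delta^w=\sup_{y'\in\mathcal Y}\mathbb E F(\mathcal A_x(S),y')-\inf_{x'\in\mathcal X}\mathbb E F(x',\mathcal A_y(S)).$$
The expectations are over the data and the algorithm's random seed. The empirical risk $\Delta^w_S$ is defined in the same way with $F_S$ in place of $F$. The generalization gap is $\epsilon^w_{gen}=\Delta^w-\Delta^w_S$.

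If $\mathcal Y=\{0\}$, then $\Delta^w$ is the usual excess risk and $\epsilon^w_{gen}=\mathbb E[F-F_S](\mathcal A(S))$.

### 3.4 Algorithmic Stability

For $K\subseteq[m]\times[n]$, let $S^K$ be $S$ with the samples indexed by $K$ redrawn independently.

**Definition 2 (Block stability).** A *block of size $k$* is a random set $K$, independent of the data and the seed, of one of two types:

- a uniformly random $k$-subset of $[m]\times[n]$;
- one independent uniform index on each node, in which case $k=m$.

The algorithm $\mathcal A$ is *$\epsilon$-stable for $K$* if $\mathbb E\|\mathcal A(S)-\mathcal A(S^K)\|^2\le\epsilon^2$, where both runs use the same seed.

For deterministic algorithms, $\epsilon$-argument stability in the sense of [21] implies $\epsilon$-stability for the second type of block. For randomized algorithms, its mean-square version does.

**Theorem 1 (Connection).** *Under Assumptions 1–3, if $\mathcal A$ is $\epsilon$-stable for a block of size $k$, then*
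$$\epsilon^w_{gen}\le\frac{\sqrt2\,G\epsilon}{\sqrt k}+3\,\omega_\rho(\epsilon).$$

**Theorem 2 (Tightness).** *Fix $m$, $n$, $G$, $\epsilon>0$ and a modulus with $\omega(u)\le2Gu$. There are a C-C problem satisfying Assumptions 1–3 and a deterministic algorithm with the following properties. The output moves by at most $\epsilon$ whenever at most one sample is changed on each node, and*
$$\epsilon^w_{gen}\ge\max\Big\{\frac{G\epsilon}{2\sqrt m},\ \frac{\omega(\epsilon)}{32}\Big\}.$$

**Remark 2.** These two theorems answer our question. If $F$ is $\beta$-smooth, the worst-case gap is
$$\Theta\big(G\epsilon/\sqrt m+\min\{\beta\epsilon^2,G\epsilon\}\big).$$
For small $\epsilon$, the bound of [21] therefore improves by a factor $\sqrt m$. If nothing is known about $F$, it does not improve at all. The mean square in Definition 2 is necessary: under a first-moment bound alone, the gap can be of order $G\epsilon$ even for smooth losses (Appendix C.2).

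The block size is a free parameter of the analysis. Optimizing over it gives the following result.

**Theorem 3 (Perturbation).** *Under Assumptions 1–3, let $\mathcal B$ be an algorithm that is $\gamma$-stable for a uniform block of size one. Let $\mathcal A$ be any algorithm with $\mathbb E\|\mathcal A(S)-\mathcal B(S)\|^2\le r^2$, where $\gamma,r>0$. Then the gap of $\mathcal A$ satisfies*
$$\epsilon^w_{gen}\le6G\gamma+\frac{3\sqrt2\,Gr}{\sqrt N}+27\,\omega_\rho(r).$$

**Remark 3.** The perturbation $\mathcal A-\mathcal B$ may depend on the data adversarially. It can model inexact optimization, quantization or imperfect consensus. When $F$ is smooth, the single-replacement stability of $\mathcal A$ can be of order $r$ while its gap is of order $r^2$. The proofs of Theorems 1–3 are in Appendix C.

## 4 Theoretical Results on D-SGDA

We apply Theorem 3 with a decentralized proximal point method as $\mathcal B$. That method is used only in the analysis (Appendix D). Define the effective horizon
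$$\tau=\begin{cases}\min\{T,\ 1/(\eta\mu)\},&\mu>0,\\ T,&\mu=0,\\ Te^{4\rho\eta T},&\mu<0.\end{cases}$$

**Theorem 4 (Generalization gap).** *Let Assumptions 1–4 hold and let $\eta|\mu|\le1/2$. For any fixed convex combination of $\bar z^0,\dots,\bar z^T$, in particular for $\bar z^T$ and $z_{ave}$,*
$$\epsilon^w_{gen}\le\frac{12\,G^2\eta\tau}{N}+14\,G^2\eta\sqrt{\frac{\chi\tau}{N}}+270\,\omega_\rho\big(G\eta\sqrt{\chi\tau}\big).$$

The middle term is at most $7G^2\eta\tau/N+7\chi G^2\eta$. This gives the two corollaries below.

### 4.1 Results on Strongly-Convex-Strongly-Concave Case

**Corollary 1.** *If $\mu>0$ and $\eta\mu\le1/2$, then for every $T$,*
$$\epsilon^w_{gen}\le\frac{19\,G^2}{\mu N}+7\chi G^2\eta+270\,\omega\big(G\sqrt{\chi\eta/\mu}\big).$$

**Remark 4.** If $F$ is $\beta$-smooth with $\beta\ge\mu$, the bound is $O\big(\frac{G^2}{\mu}(\frac1N+\chi\beta\eta)\big)$. Compared with the fixed-rate bound of [21], $n$ becomes $N$ and $1/(1-\lambda)$ becomes $\chi$. The smoothness $L$ of the worst loss becomes the smoothness $\beta$ of the population risk.

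### 4.2 Results on Convex-Concave Case

**Theorem 5 (Weak primal-dual population risk).** *Let Assumptions 1–4 hold with $\mu=0$, and let $\mathcal Z$ have diameter at most $D$. Then $z_{ave}$ satisfies*
$$\Delta^w\le\frac{D^2}{2\eta T}+\frac{17\,G^2\eta}{1-\lambda}+\frac{19\,G^2\eta T}{N}+270\,\omega\big(G\eta\sqrt{\chi T}\big).$$

**Remark 5. (i) Bound analysis and comparison.** Take $G=D=1$ and $\omega(u)=2\min\{u^{1+\alpha},u\}$ with $\alpha\in[0,1]$. The case $\alpha=0$ covers all Lipschitz losses, and $\alpha=1$ corresponds to a smooth population risk. Choosing
$$\eta T=\min\Big\{\sqrt N,\ \sqrt{(1-\lambda)T},\ (T/\chi)^{\frac{1+\alpha}{4+2\alpha}}\Big\}$$
gives
$$\Delta^w=O\Big(\frac1{\sqrt N}+\frac1{\sqrt{(1-\lambda)T}}+\Big(\frac\chi T\Big)^{\frac{1+\alpha}{4+2\alpha}}\Big).\tag{4}$$
The rate $N^{-1/2}$ is reached after
$$T=O\Big(\chi N^{\frac{2+\alpha}{1+\alpha}}+\frac N{1-\lambda}\Big)$$
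iterations. For $\alpha=0$, this improves on the $N^2/(1-\lambda)$ iterations used for nonsmooth decentralized SGD in [17].

**(ii) Topology influence.** The spectral gap enters only through the optimization error. The generalization bound depends on $\chi$, which measures how close $W$ is to a bipartite walk. Table 2 shows that the two quantities can rank networks in opposite orders.

**Table 2.** Networks with equal weight on each node and its neighbors.

| Topology | $1/(1-\lambda)$ | $\chi$ |
|---|---|---|
| complete | $1$ | $2$ |
| ring | $\Theta(m^2)$ | $\le3$ |
| two-dimensional torus | $\Theta(m)$ | $\le5$ |
| hypercube | $\Theta(\log m)$ | $1+\log_2m$ |
| balanced complete bipartite | $\Theta(m)$ | $1+m/2$ |

### 4.3 Results on Nonconvex-Nonconcave Case

**Corollary 2.** *If $\mu=-\rho<0$ and $\rho\eta\le\min\{1/2,1/T\}$, then*
$$\epsilon^w_{gen}=O\Big(\frac{G^2\eta T}N+\chi G^2\eta+\omega\big(G\eta\sqrt{\chi T}\big)+\rho\chi G^2\eta^2T\Big).$$

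**Remark 6.** This covers nonsmooth weakly-convex-weakly-concave losses. For longer horizons, Theorem 4 still applies, but $\tau$ grows exponentially.

## 5 Lower Bounds

Call an eigenvalue $\nu$ of $W$ *flat* if there are unit vectors $\sigma_1,\dots,\sigma_m$ in some $\mathbb R^d$ with
$$\sum_{i'}w_{ii'}\sigma_{i'}=\nu\sigma_i\qquad\text{for all } i.$$
The eigenvalue $1$ is always flat.

Call $W$ *walk-regular* if each of its powers has a constant diagonal. All networks in Table 2 are walk-regular. For such $W$, every eigenvalue is flat. Indeed, the spectral projector $\Pi$ of $\nu$ is a polynomial in $W$, so the vectors $\Pi e_i$ have equal norms and can be normalized to give the $\sigma_i$.

Let $\ell\ge1$ be the least integer such that $W^\ell$ has positive entries. For positive self-weights and $m\ge2$, this is the diameter of the graph. Put
$$t_0=\lceil n\ln(4NT)\rceil,\qquad t_1=t_0+\ell .$$

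**Theorem 6 (Lower bound).** *Let $\nu$ be a flat eigenvalue, let $\chi_\nu=2/(1+\nu)$, and suppose $T\ge\max\{4t_1,\chi_\nu\}$. Fix $G,\eta,D>0$ and a modulus with $0<\omega(u)\le2Gu$ for $u>0$. Put*
$$r=\min\{G\eta\sqrt{\chi_\nu T},\ D\}.$$
*There is a C-C problem satisfying Assumptions 1–3, with differentiable losses and diameter at most $D$, on which $z_{ave}$ has*
$$\Delta^w\ge10^{-6}\omega(r),\qquad\epsilon^w_{gen}\ge10^{-6}\omega(r)-G^2\eta .$$

**Corollary 3 (Exact rates).** *Suppose that $W$ is walk-regular or that $\chi\le4$. Let $T\ge4t_1$, and let $\omega$ be as in Theorem 6.*

*a. If $T\ge\chi N$, the supremum of the gap of $z_{ave}$ over all C-C problems satisfying Assumptions 1–3 is*
$$\Theta\Big(\frac{G^2\eta T}{N}+\omega\big(G\eta\sqrt{\chi T}\big)\Big).$$

*b. If $T\ge\chi$, then in the setting of Remark 5, for every $\eta$ some problem has $\Delta^w=\Omega\big((\chi/T)^{\frac{1+\alpha}{4+2\alpha}}\big)$.*

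*All implied constants are absolute.*

**Remark 7.** Part (b) shows that the last term of (4) cannot be improved in the multi-pass range. For a smooth population risk, as long as $\omega$ is in its quadratic range, the second term in part (a) is $\Theta(m)$ times larger on the complete bipartite graph than on the ring. Adding edges can therefore hurt worst-case generalization.

The construction in Appendix E has two phases. First, the nodes record the training set in coordinates of negligible size. This record selects a block of coordinates that all training samples act on and almost no test sample does. Second, the subgradient steps excite the eigenmode $\nu$ in that block. The oscillation keeps the block active while the iterates drift a distance of order $r$, in a direction that only test samples penalize.

## 6 Conclusion

Stability under one replacement per node gives a worst-case gap of $\Theta(G\epsilon/\sqrt m+\omega(\epsilon))$. The same argument separates the instability of D-SGDA into two parts. The part caused by the data costs first order. The part caused by discretization and sampling costs only through the curvature of the population risk, up to a term of order $Gr/\sqrt N$. On walk-regular networks, the smallest eigenvalue of $W$ determines the size of the second part.

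**Limitations.** The results concern the weak gap, in expectation, with one constant learning rate. We report no experiments. Tightness for D-SGDA is proved only in the C-C case, in the multi-pass range, and in very high dimension. For irregular networks with large $\chi$, our upper and lower bounds need not match. When every loss is smooth and the steps are small, a direct stability analysis can avoid the $\omega$ term altogether, as [8] does for minimization.

## References

1. I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
2. R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
3. R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT, 2023.
4. O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
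5. F. Farnia, A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. ICML, 2021.
6. V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
7. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
8. B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. ICML, 2024.
9. Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. ICML, 2021.
10. Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
11. T. Liu, G. Lugosi, G. Neu, D. Tao. Algorithmic stability and hypothesis complexity. ICML, 2017.
12. D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. JMLR, 2020.
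13. M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.
14. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
15. J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. Annals of Statistics, 1986.
16. S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
17. J. Wang, Z. Wen, P. Luo, D. Li, T. Sun. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701.
18. K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM Journal on Optimization, 2016.
19. S. Zeng, Y. Lei. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. ICML, 2025.
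20. S. Zeng, Y. Lei, Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322.
21. M. Zhu, L. Shen, B. Du, D. Tao. Stability and generalization of the decentralized stochastic gradient descent ascent algorithm. NeurIPS, 2023. arXiv:2310.20369.

# Appendix

## A Notation

Capital letters denote stacks of $m$ vectors, such as $Z^t=(z_i^t)_{i\le m}$. The matrix $W$ acts on the node index. For stacks we use
$$\langle E,Q\rangle=\frac1m\sum_i\langle e_i,q_i\rangle,\qquad |E|^2=\langle E,E\rangle.$$
The node average satisfies $\|\bar e\|\le|E|$. We write $F_{S_i}=\frac1n\sum_lf_i(\cdot\,;\xi_{i,l})$, and $g^t$ for the stack of subgradients used by D-SGDA at step $t$.

## B Important Lemmas

**Lemma 1.** *A modulus satisfies $\omega(cu)\le\max\{1,c^2\}\,\omega(u)$ for $c\ge0$. If $U_1,U_2\ge0$ and $\mathbb E[U_1^2+U_2^2]\le\epsilon^2$, then $\mathbb E[\omega(U_1)+\omega(U_2)]\le3\omega(\epsilon)$.*

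*Proof.* The first claim follows from the two monotonicity properties of a modulus. For $\epsilon>0$ it gives $\omega(U)\le\omega(\epsilon)(1+U^2/\epsilon^2)$, and the second claim follows. The case $\epsilon=0$ is trivial. ∎

**Lemma 2.** *For all stacks $E$ and $Q$,*
$$|WE-\eta Q|^2\le|E|^2-2\eta\langle E,Q\rangle+\chi\eta^2|Q|^2 .$$

*Proof.* Diagonalize $W$. For an eigenvalue $\nu\in(-1,1]$ and scalars $e,q$,
$$e^2-2\eta eq+\frac{2\eta^2q^2}{1+\nu}-(\nu e-\eta q)^2=(1-\nu^2)\Big(e-\frac{\eta q}{1+\nu}\Big)^2\ge0 .$$
Sum over the components and use $2/(1+\nu)\le\chi$. ∎

Suppose $\eta|\mu|\le1/2$. For $v=(v_x,v_y)$, let $R_{S_i}(v)$ be the unique saddle point on $\mathcal Z$ of the strongly-convex-strongly-concave function
$$F_{S_i}(x,y)+\frac1{2\eta}\|x-v_x\|^2-\frac1{2\eta}\|y-v_y\|^2.$$
By the optimality conditions, $u=R_{S_i}(v)$ satisfies
$$u=P(v-\eta h),\qquad h=\frac1n\sum_lh_l,\qquad h_l\in\partial f_i(u;\xi_{i,l}).\tag{5}$$

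**Lemma 3.** *If $S_i$ and $S_i'$ differ in $s\in\{0,1\}$ samples, then*
$$\|R_{S_i}(v)-R_{S_i'}(v')\|\le\frac{\|v-v'\|+2s\eta G/n}{1+\eta\mu}.$$

*Proof.* Take $u,h$ and $u',h'$ as in (5). Projections are firmly nonexpansive, so
$$\|u-u'\|^2\le\langle v-v'-\eta(h-h'),\,u-u'\rangle.$$
If sample $l$ differs, replace $h_l'$ by an element of $\partial f_i(u';\xi_{i,l})$. This changes $h'$ by at most $2G/n$. Then (3) gives
$$\langle h-h',u-u'\rangle\ge\mu\|u-u'\|^2-\frac{2sG}n\|u-u'\|.$$
Combine the two inequalities. ∎

## C Proof of the Connection

### C.1 Proof of Theorem 1

By Definition 1,
$$\epsilon^w_{gen}\le\sup_{y_0}\mathbb E[F-F_S](\mathcal A_x(S),y_0)+\sup_{x_0}\mathbb E[F_S-F](x_0,\mathcal A_y(S)).\tag{6}$$
Fix $y_0$. For $\iota=(i,l)$, write $h_\iota(x;\xi)=f_i(x,y_0;\xi)$, and let $s_\iota(x;\xi)$ be the $x$-component of $g_i((x,y_0);\xi)$. Put
$$H=F(\cdot,y_0),\qquad H_S=F_S(\cdot,y_0),\qquad \bar s=\bar g_x(\cdot,y_0).$$
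Let $x=\mathcal A_x(S)$, $x'=\mathcal A_x(S^K)$ and $\epsilon_x^2=\mathbb E\|x-x'\|^2$.

Let $\mathcal F$ be generated by $S^K$ and the seed. The conditional law of $(S^K,\text{seed})$ given $K$ is the law of $(S,\text{seed})$. This has two consequences:

- $x'$ has the same law as $x$;
- $K$ is independent of $\mathcal F$.

Moreover, given $\mathcal F$ and $K$, the removed samples $(\xi_\iota)_{\iota\in K}$ are independent and have their original laws.

**Step 1: An identity for the gap.** Each index lies in $K$ with probability $k/N$. Since $K$ is independent of $(S,x)$,
$$\mathbb E\,\frac1k\sum_{\iota\in K}h_\iota(x;\xi_\iota)=\mathbb EH_S(x).$$
Conditioning on $\mathcal F$ gives
$$\mathbb E\,\frac1k\sum_{\iota\in K}h_\iota(x';\xi_\iota)=\mathbb EH(x')=\mathbb EH(x).$$
Subtracting,
$$\mathbb E[H(x)-H_S(x)]=\mathbb E\,\frac1k\sum_{\iota\in K}\big[h_\iota(x';\xi_\iota)-h_\iota(x;\xi_\iota)\big].\tag{7}$$

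**Step 2: Linearization at the retrained model.** Let $V=\frac1k\sum_{\iota\in K}s_\iota(x';\xi_\iota)$. By the subgradient inequality at $x'$, the right side of (7) is at most
$$\mathbb E\langle V-\bar s(x'),x'-x\rangle+\mathbb E\langle\bar s(x'),x'-x\rangle+\frac\rho2\epsilon_x^2.\tag{8}$$

**Step 3: The fluctuation term.** Condition on $\mathcal F$. Let $M_\iota$ and $v_\iota$ be the mean and the total variance of $s_\iota(x';\xi)$ for a fresh sample $\xi$. Then $\|M_\iota\|^2+v_\iota\le G^2$ and $\frac1N\sum_\iota M_\iota=\bar s(x')$. Therefore
$$\mathbb E\big[\|V-\bar s(x')\|^2\,\big|\,\mathcal F\big]=\frac1{kN}\sum_\iota v_\iota+\mathbb E_K\Big\|\frac1k\sum_{\iota\in K}M_\iota-\bar s(x')\Big\|^2.$$
For a block with one index per node, the last term is zero, because $M_\iota$ depends only on the node. For a uniform block, it is at most $\frac1{kN}\sum_\iota\|M_\iota\|^2$, by the variance formula for sampling without replacement. In both cases the total is at most $G^2/k$. By Cauchy–Schwarz, the first term of (8) is at most $G\epsilon_x/\sqrt k$.

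**Step 4: The population term.** Assumption 3 at the base point $x'$ gives
$$\langle\bar s(x'),x'-x\rangle\le H(x')-H(x)+\omega(\|x-x'\|).$$
The difference $H(x')-H(x)$ has mean zero. We conclude that
$$\mathbb E[H(x)-H_S(x)]\le\frac{G\epsilon_x}{\sqrt k}+\mathbb E\,\omega_\rho(\|x-x'\|).$$

This bound does not depend on $y_0$. The same argument, applied to $-f_i(x_0,\cdot\,;\xi)$, bounds the second term of (6). Add the two bounds, and use $\epsilon_x+\epsilon_y\le\sqrt2\epsilon$ and Lemma 1. ∎

Applying the Lipschitz bound directly in (7) recovers the classical estimate
$$\epsilon^w_{gen}\le\sqrt2G\epsilon.\tag{9}$$

### C.2 Proof of Theorem 2

We give one example for each term. In both, $\mathcal Y=\{0\}$.

**The first term.** Let $\mathcal X=\mathbb R^m$, let $\xi$ be a uniform sign, and let $f_i(x;\xi)=G\xi x_i$. Then $F\equiv0$, so Assumption 3 holds. Define
$$\mathcal A(S)_i=-\frac{\epsilon}{2\sqrt m}\sum_l\xi_{i,l}.$$
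One change on each node moves each coordinate by at most $\epsilon/\sqrt m$, and so moves the output by at most $\epsilon$. Direct computation gives $\mathbb EF_S(\mathcal A(S))=-G\epsilon/(2\sqrt m)$.

**The second term.** Let $M=2^N$, and let $\mathcal X$ be the ball of radius $\epsilon/2$ in $\mathbb R^M$. Let $\xi$ be uniform on $\{0,1\}^M$, and put
$$f_i(x;\xi)=\frac\beta2\sum_j\xi_jx_j^2,\qquad\beta=\frac{\omega(\epsilon)}{\epsilon^2}.$$
The gradients have norm at most $\beta\epsilon/2\le G$. The first-order remainder of $F$ at distance $u\le\epsilon$ is $\beta u^2/4\le\omega(u)$.

With probability $1-(1-2^{-N})^M\ge1/2$, some coordinate $j$ vanishes in all $N$ samples. The algorithm outputs $\frac\epsilon2e_j$ for the first such $j$, and outputs $0$ if there is none. Any two outputs are within $\epsilon$ of each other. The empirical risk is always zero, and $F(\frac\epsilon2e_j)=\omega(\epsilon)/16$. ∎

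**First moments do not suffice.** Take $\omega(u)=\min\{Lu^2/2,2Gu\}$. Use the second example with $u=\max\{\epsilon,4G/L\}$ in place of $\epsilon$. Run its algorithm with probability $\epsilon/u$, and output $0$ otherwise. The losses are $L$-smooth, and the expected displacement is at most $\epsilon$ for any two datasets. The gap is at least $\frac\epsilon u\cdot\frac{\omega(u)}{32}=G\epsilon/16$.

### C.3 Proof of Theorem 3

We use the Efron–Stein inequality [15]. For a square-integrable function $\Phi$ of independent variables,
$$\operatorname{Var}\Phi\le\frac12\sum_\iota\mathbb E(\Phi-\Phi^{(\iota)})^2,$$
where $\Phi^{(\iota)}$ is obtained by redrawing variable $\iota$. Summing over coordinates extends it to vector-valued functions.

Let $K$ be a uniform block of size $k$. Condition on $K$, the seed and the samples outside $K$. Then $\mathcal B(S)$ and $\mathcal B(S^K)$ are independent and identically distributed, so
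$$\mathbb E\|\mathcal B(S)-\mathcal B(S^K)\|^2\le\frac kN\sum_\iota\mathbb E\|\mathcal B(S)-\mathcal B(S^{\{\iota\}})\|^2\le k\gamma^2.$$
By the triangle inequality in $L^2$, $\mathcal A$ is $(2r+\sqrt k\gamma)$-stable for $K$.

If $r<\gamma$, take $k=1$. Then (9) gives $\epsilon^w_{gen}\le3\sqrt2G\gamma\le6G\gamma$.

If $r\ge\gamma$, take $k=\min\{N,\lfloor r^2/\gamma^2\rfloor\}$. Then $\mathcal A$ is $3r$-stable for $K$, and $r/\sqrt k\le\max\{r/\sqrt N,\sqrt2\gamma\}$. Theorem 1 and Lemma 1 give
$$\epsilon^w_{gen}\le\frac{3\sqrt2Gr}{\sqrt k}+3\omega_\rho(3r)\le6G\gamma+\frac{3\sqrt2Gr}{\sqrt N}+27\omega_\rho(r).\qquad∎$$

## D Proof of the Upper Bounds for D-SGDA

### D.1 Proof of Stability

Define the reference trajectory by
$$U^0=0,\qquad u_i^{t+1}=R_{S_i}\big((WU^t)_i\big).$$
It depends on $S$ but not on the sampled indices. By (5),
$$U^{t+1}=P(WU^t-\eta h^{t+1})$$
nodewise, with $\|h_i^{t+1}\|\le G$. Put $\vartheta=1/(1+\eta\mu)$. Since $\eta|\mu|\le1/2$, we have $\vartheta\le e^{2\eta\rho}$.

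**Lemma 4.** *Changing one sample moves $\bar u^t$ by at most $2G\eta\tau/N$, for every $t\le T$.*

*Proof.* Let $d_t=\sum_i\|u_i^t-u_i'^t\|$. The columns of $W$ sum to one, and only one node has a changed sample. Lemma 3 therefore gives
$$d_{t+1}\le\vartheta\,(d_t+2\eta G/n).$$
In all three cases, $\sum_{s=1}^T\vartheta^s\le\tau$. Hence $d_t\le2\eta G\tau/n$. Divide by $m$. ∎

**Lemma 5.** *For every $S$ and every $t\le T$, $\ \mathbb E|Z^t-U^t|^2\le10\chi G^2\eta^2\tau$.*

*Proof.* We have $|U^1-U^0|\le\eta G$. By Lemma 3, the map $U^t\mapsto U^{t+1}$ is $\vartheta$-Lipschitz in $|\cdot|$. Hence
$$|U^{t+1}-U^t|\le\delta_t:=\eta Ge^{2\eta\rho t}.$$
Put $E^t=Z^t-U^t$ and $Q^t=g^t-h^{t+1}$, so that $|Q^t|\le2G$. Nonexpansiveness of $P$ and Lemma 2 give
$$|E^{t+1}|^2\le|E^t|^2-2\eta\langle E^t,Q^t\rangle+4\chi\eta^2G^2.$$
Split $E^t=(Z^t-U^{t+1})+(U^{t+1}-U^t)$. Let $\mathbb E_t$ denote expectation over the indices drawn at step $t$. Then $\mathbb E_tg_i^t=\frac1n\sum_lg_i(z_i^t;\xi_{i,l})$, so (3) and (5) give
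$$\mathbb E_t\langle Z^t-U^{t+1},Q^t\rangle\ge\mu|Z^t-U^{t+1}|^2.$$
It follows that
$$\mathbb E_t|E^{t+1}|^2\le|E^t|^2-2\eta\mu|Z^t-U^{t+1}|^2+4\eta G\delta_t+4\chi\eta^2G^2.$$

If $\mu\ge0$, use $|Z^t-U^{t+1}|^2\ge\frac12|E^t|^2-\delta_t^2$ to obtain
$$\mathbb E_t|E^{t+1}|^2\le(1-\eta\mu)|E^t|^2+9\chi\eta^2G^2.$$
If $\mu<0$, use $|Z^t-U^{t+1}|^2\le2|E^t|^2+2\delta_t^2$ to obtain
$$\mathbb E_t|E^{t+1}|^2\le e^{4\eta\rho}|E^t|^2+10\chi\eta^2G^2e^{4\eta\rho t}.$$
In either case, iterating from $E^0=0$ proves the claim. ∎

### D.2 Proof of the Generalization Gap

*Proof of Theorem 4.* Let $\mathcal A$ be the given convex combination of the $\bar z^t$, and let $\mathcal B$ be the same combination of the $\bar u^t$. By Lemmas 4 and 5 and convexity of the norm, Theorem 3 applies with
$$\gamma=\frac{2G\eta\tau}N,\qquad r=G\eta\sqrt{10\chi\tau}.$$
Finally, $3\sqrt{20}\le14$, and Lemma 1 gives $\omega_\rho(r)\le10\,\omega_\rho(G\eta\sqrt{\chi\tau})$. ∎

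### D.3 Proof of Weak Primal-Dual Population Risk

*Proof of Theorem 5.* We first bound the consensus error. Since $(WZ^t)_i\in\mathcal Z$, we have $|Z^{t+1}-WZ^t|\le\eta G$. Consequently
$$\Big(\frac1m\sum_i\|z_i^t-\bar z^t\|^2\Big)^{1/2}\le\frac{\eta G}{1-\lambda}.$$

Fix $z'=(x',y')\in\mathcal Z$, and identify it with the constant stack. Lemma 2 gives
$$|Z^{t+1}-z'|^2\le|Z^t-z'|^2-2\eta\langle Z^t-z',g^t\rangle+\chi\eta^2G^2.$$
By convexity-concavity and Lipschitz continuity,
$$\mathbb E_t\langle Z^t-z',g^t\rangle\ge\frac1m\sum_i\big[F_{S_i}(x_i^t,y')-F_{S_i}(x',y_i^t)\big]\ge F_S(\bar x^t,y')-F_S(x',\bar y^t)-\frac{\sqrt2\eta G^2}{1-\lambda}.$$
Sum over $t<T$, apply Jensen's inequality, and take the supremum over $z'$. Using $\chi\le2/(1-\lambda)$,
$$\Delta^w_S\le\frac{D^2}{2\eta T}+\frac{3\eta G^2}{1-\lambda}.$$
Add the bound of Theorem 4. Its middle term is at most $7G^2\eta T/N+14G^2\eta/(1-\lambda)$. ∎

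## E Proof of the Lower Bounds

### E.1 Proof of Theorem 6

We take $\mathcal Y=\{0\}$.

**Step 1: Parameters.** Let $w_*>0$ be the smallest entry of $W^\ell$. All entries of all higher powers are also at least $w_*$. Put
$$a=\frac r{8\eta\sqrt{\chi_\nu T}},\qquad a'=a\sqrt{\frac{\chi_\nu}{4T}},\qquad\beta=\frac{\omega(r)}{2r^2},\qquad\delta=\frac{w_*}{4T}.$$
Then $a'\le a\le G/8$ and $\delta\le1/4$. Choose the remaining constants in the following order.

1. Choose $\zeta>0$ with $\zeta r\le10^{-7}\omega(r)$ and $\sqrt2\eta\zeta T\le r/4$. Put $b=\eta\zeta$ and $\Lambda=(\sqrt N+1)/b$.
2. Choose $\kappa>0$ so small that
$$\kappa\Lambda\le\min\Big\{\frac G4,\frac{G^2\eta}{4r}\Big\},\qquad\kappa(T+2)\le\eta a'^2,\qquad\kappa\Lambda^2\Big(\eta T+\frac1\beta\Big)\le\frac\delta5.$$
3. Put $L_0=10a^2/(\kappa\delta)$.
4. Choose an integer $M\ge\max\{4TN^2,\ L_0N/\beta\}$.

None of the earlier constants depends on $M$.

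**Step 2: The loss.** Every node draws $\xi$ uniformly from $[M]$. The variable is $x=(q,p)$, with two parts:

- $q=(c,s)\in\mathbb R^M\times\mathbb R$, where $c$ records samples and $s$ is a clock;
- $p=(o_J,v_J)_J$, with one pair $(o_J,v_J)\in\mathbb R^d\times\mathbb R$ for each $N$-element subset $J$ of $[M]$.

The domain is $\mathcal X=\{\|q\|\le r/4\}\times\{\|p\|\le r/4\}$, which has diameter at most $r\le D$. Define
$$\phi_J(q)=\frac1{4Tb}\sum_{\xi\in J}c_\xi+\frac sb-t_1+\frac12,\qquad\text{so that}\quad\|\nabla\phi_J\|\le\Lambda,$$
and the affine *pieces*
$$\psi^+_{i,J}(x)=\kappa\phi_J(q)+a\langle\sigma_i,o_J\rangle,\qquad\psi^-_{i,J}(x)=-\kappa-a\langle\sigma_i,o_J\rangle-a'v_J.$$
Let $\psi_i(x;\xi)$ be the maximum of the zero piece and of all $\psi^\pm_{i,J}(x)$ with $J\ni\xi$. Its Moreau envelope in a weighted metric is
$$\tilde\psi_i(x;\xi)=\min_{x'=(q',p')}\Big\{\psi_i(x';\xi)+\frac\beta2\|q-q'\|^2+\frac{L_0}2\|p-p'\|^2\Big\},$$
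where the minimum is over the whole space. The loss is
$$f_i(x;\xi)=-\zeta(c_\xi+s)+\tilde\psi_i(x;\xi)+\frac\beta2\sum_{J\not\ni\xi}v_J^2 .$$
We call the last term the *penalty*.

**Step 3: The assumptions hold.** We use the standard properties of the Moreau envelope. It is convex and differentiable, and $0\le\tilde\psi_i\le\psi_i$. Its gradient is $(\beta(q-q'),L_0(p-p'))$, where $x'$ is the minimizer, and this vector belongs to $\partial\psi_i(x';\xi)$.

The gradient is thus a convex combination of slopes of pieces. Its $q$-part has norm at most $\kappa\Lambda$, and its $p$-part has norm at most $\sqrt2a$. In particular,
$$\|q-q'\|\le\kappa\Lambda/\beta,\qquad\|p-p'\|\le\sqrt2a/L_0.\tag{10}$$
On $\mathcal X$,
$$\|\nabla f_i\|\le\sqrt2\zeta+\kappa\Lambda+\sqrt2a+\beta r/4\le G.$$
Also $f_i(0;\xi)=0$, because $\phi_J(0)<0$.

The function $\tilde\psi_i(\cdot\,;\xi)$ does not depend on the blocks $J\not\ni\xi$. Its first-order remainder for an increment $(\Delta q,\Delta p)$ is therefore at most
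$$\frac\beta2\|\Delta q\|^2+\frac{L_0}2\sum_{J\ni\xi}\|\Delta p_J\|^2.$$
Each $J$ contains $\xi$ with probability $N/M\le\beta/L_0$. After taking expectations and adding the penalty, the remainder of $F$ at distance $u\le r$ is at most
$$\beta u^2\le\omega(r)u^2/r^2\le\omega(u).$$
Assumptions 1–3 follow.

**Step 4: The recorded sample.** Let $\mathcal E$ be the event that the $N$ samples are distinct and that every node draws each of its $n$ indices before step $t_0$. Then
$$\mathbb P(\mathcal E^c)\le\frac{N^2}M+Ne^{-t_0/n}\le\frac1{2T}.$$
Work on $\mathcal E$, and let $J^*$ be the set of sample values.

Let $\hat q_i^t=(\hat c_i^t,\hat s^t)$ be the trajectory of $q$ driven by the linear term alone:
$$\hat s^t=bt,\qquad\hat c_i^{t+1}=\sum_{i'}w_{ii'}\hat c_{i'}^t+b\,e_{\xi_{i,j_t(i)}},\qquad\hat c_i^0=0.$$
It stays in the ball of radius $r/4$. The only other contribution to the $q$-gradient has norm at most $\kappa\Lambda$. Nonexpansiveness of the projection gives
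$$\|q_i^t-\hat q_i^t\|\le\eta T\kappa\Lambda.\tag{11}$$

The vector $\hat c_i^t$ is nonnegative, is supported on $J^*$, and has total mass $bt$. For $t\ge t_1$, each of its coordinates in $J^*$ is at least $bw_*$. Evaluating at $\hat q_i^t$, we obtain
$$\begin{aligned}&\phi_J\le-\tfrac14\ \text{ for all }J&&\text{if }t<t_1,\\ &\tfrac12\le\phi_{J^*}\le T\ \text{ and }\ \phi_J\le\phi_{J^*}-\delta\ \text{ for }J\ne J^*&&\text{if }t_1\le t<T.\end{aligned}\tag{12}$$

Now compare the point $(\hat q_i^t,p_i^t)$ with the Moreau minimizer associated with the actual iterate. By (10) and (11), the value of each piece differs between these two points by at most
$$\kappa^2\Lambda^2\Big(\eta T+\frac1\beta\Big)+\frac{2a^2}{L_0}\le\frac{2\kappa\delta}5.$$
This yields the following rule.

> **Selection rule.** If one piece exceeds all the others by at least $\kappa\delta$ at $(\hat q_i^t,p_i^t)$, then it is the unique active piece at the minimizer. In that case $\nabla\tilde\psi_i$ at the actual iterate equals its slope.

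**Step 5: The oscillation.** Define
$$A_j=\eta a\,\frac{1-(-\nu)^j}{1+\nu}.$$
Then $A_0=0$, $A_{j+1}=\eta a-\nu A_j$ and $0\le A_j\le\eta a\chi_\nu$. We claim that
$$aA_j\ge\eta a'^2j\qquad\text{for odd }j\le T.\tag{13}$$
It suffices to show that $1-(-\nu)^j\ge j/(2T)$. This is clear if $\nu\ge0$. If $\nu<0$, then $T\ge\chi_\nu$ gives $|\nu|^T\le e^{-2}$. By concavity in $j$,
$$1-|\nu|^j\ge\frac jT\big(1-|\nu|^T\big)\ge\frac j{2T}.$$

We now prove by induction on $t\le T$ that $p_i^t$ is supported on the block $J^*$ and that, with $j=\max\{t-t_1,0\}$,
$$o^t_{i,J^*}=(-1)^jA_j\sigma_i,\qquad v^t_{i,J^*}=\eta a'\lfloor j/2\rfloor.\tag{14}$$
These states have squared norm at most
$$\eta^2a^2\big(\chi_\nu^2+\chi_\nu T/16\big)<(r/4)^2,$$
so the projection does not act on them. Every sample drawn lies in $J^*$, so the penalty has zero gradient at them. There are three cases.

- *$t<t_1$.* Here $p_i^t=0$. By (12), the zero piece wins by at least $\kappa/4\ge\kappa\delta$. Hence $p_i^{t+1}=0$.

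- *$t\ge t_1$ and $j$ even.* We have $\psi^+_{i,J^*}=\kappa\phi_{J^*}+aA_j\ge\kappa\phi_{J^*}$. The other plus pieces equal $\kappa\phi_J$, and all minus pieces are at most $-\kappa$. By (12), $\psi^+_{i,J^*}$ wins by at least $\kappa\delta$. The update sends $o_{J^*}$ to
$$(\nu A_j-\eta a)\sigma_i=-A_{j+1}\sigma_i$$
and leaves $v_{J^*}$ unchanged.

- *$t\ge t_1$ and $j$ odd.* By (13),
$$\psi^-_{i,J^*}=-\kappa+aA_j-\eta a'^2\lfloor j/2\rfloor\ge\eta a'^2-\kappa\ge\kappa(T+1).$$
Every other piece is at most $\kappa T$, so $\psi^-_{i,J^*}$ wins by at least $\kappa$. The update sends $o_{J^*}$ to
$$(\eta a-\nu A_j)\sigma_i=A_{j+1}\sigma_i$$
and adds $\eta a'$ to $v_{J^*}$.

This proves (14).

**Step 6: The output.** Write $\bar o$ and $\bar v$ for the block $J^*$ of the averaged output $x_{ave}$. Put $T'=T-t_1$. Since $t_1\ge3$ and $T\ge4t_1$, we have $T'\ge3T/4$ and $T'-3\ge T/2$. Using $\eta a'T=r/16$, on $\mathcal E$ we have
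$$\bar v\ge\frac{\eta a'}T\sum_{j=0}^{T'-1}\frac{j-1}2=\frac{\eta a'T'(T'-3)}{4T}\ge\frac{3r}{512}\ge\frac r{200}.$$
On $\mathcal E$, the empirical penalty at $x_{ave}$ is zero. The population penalty is
$$\Big(1-\frac NM\Big)\frac\beta2\bar v^2\ge\frac{\omega(r)}{320000}.$$

*Population risk.* The envelope and the penalty are nonnegative. The linear term is at most $\zeta r/2$ in absolute value on $\mathcal X$. Since $F(0)=0$ and $\mathbb P(\mathcal E)\ge1/2$,
$$\Delta^w\ge\mathbb EF(x_{ave})\ge\frac{\omega(r)}{640000}-\zeta r\ge10^{-6}\omega(r).$$

*Generalization gap.* On $\mathcal E$ we have $\|\bar o\|\le\eta a$. Indeed, if $\nu\ne1$, then $\sum_i\sigma_i=0$ and so $\bar o=0$. If $\nu=1$, then $A_j\le\eta a$. Therefore every envelope term at $x_{ave}$ is at most
$$\kappa\Lambda r+\eta a^2\le G^2\eta/2.$$
Off $\mathcal E$, all losses vanish at $0$ and are $G$-Lipschitz, so
$$|F-F_S|(x_{ave})\le Gr\le G^2\eta T.$$
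This event has probability at most $1/(2T)$. Altogether,
$$\epsilon^w_{gen}\ge\frac{\omega(r)}{640000}-\zeta r-\frac{G^2\eta}2-\frac{G^2\eta}2\ge10^{-6}\omega(r)-G^2\eta.\qquad∎$$

### E.2 Proof of Corollary 3

In Theorem 6, take $\nu=\lambda_m$ if $W$ is walk-regular, and $\nu=1$ otherwise. In both cases $\chi/4\le\chi_\nu\le\chi$. By Lemma 1, replacing $\chi_\nu$ with $\chi$ changes the bounds only by an absolute factor.

**Part (a).** Let $\Gamma$ be the supremum in question. When $T\ge\chi N$, the middle term of Theorem 4 is at most $14G^2\eta T/N$. This proves the upper bound.

For the lower bound, first take $\mathcal X=\mathbb R$ and $f_i(x;\xi)=G\xi x$, where $\xi$ is a uniform sign. Let $\bar\xi$ be the mean of all $N$ samples. Then $F\equiv0$ and $\mathbb E[\bar x^t\mid S]=-\eta Gt\bar\xi$. The gap of $x_{ave}$ is therefore $G^2\eta(T-1)/(2N)$, and
$$\Gamma\ge\frac{G^2\eta T}{4N}\ge\frac{G^2\eta}4.$$
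Next, Theorem 6 with large $D$ gives
$$10^{-6}\,\omega\big(G\eta\sqrt{\chi_\nu T}\big)\le\Gamma+G^2\eta\le5\Gamma.$$
The two estimates together prove the lower bound.

**Part (b).** Let $u_*=(T/\chi)^{\frac{1+\alpha}{4+2\alpha}}$, so that $u_*\ge1$.

If $\eta T\le u_*$, take $\mathcal X=[0,1]$ and $f_i(x;\xi)=-x/u_*$. Then $\bar x^t=\eta t/u_*\le t/T$. Hence $x_{ave}\le1/2$ and $\Delta^w\ge1/(2u_*)$.

If $\eta T>u_*$, then
$$\min\{\eta\sqrt{\chi T},1\}\ge u_*\sqrt{\chi/T},\qquad\omega\big(u_*\sqrt{\chi/T}\big)=2/u_*.$$
Theorem 6 with $G=D=1$ then gives $\Delta^w=\Omega(1/u_*)$. ∎
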